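\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption (A)}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}
\def\Tc{\mathcal{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On the key equality of optimal stopping for diffusions\\
and the approximation of stopping times: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of a theorem of Cosso and Perelli on the
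finite-horizon optimal stopping of diffusions: the value function, evaluated at a
stopping time and a random state, is the essential supremum of the conditional
gains. We keep the conditioning $\sigma$-algebra and the admissible stopping times
fixed, and round the initial condition only inside the gain process. The essential
supremum is $1$-Lipschitz in the gain, so a single estimate gives both inequalities.
The proof uses no strong Markov property, martingale convergence, regular
conditional probabilities or measurable selection, and the initial state needs no
moments. We also reprove the underlying approximation theorem for stopping times in
a few lines, by taking minima.
\end{abstract}

\section{Introduction}

This note concerns the optimal stopping, before a finite horizon $T$, of the diffusion
\begin{equation}\label{SDE}
\begin{cases}
dX_s = b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s, & s\in[t,T],\\
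X_t = x\in\R^d,
\end{cases}
\end{equation}
whose coefficients are Lipschitz in space. If $X^{t,x}$ is the solution, stopping at
$\tau$ earns on average
\[
J(t,x,\tau) \ = \ \E\bigg[\int_t^\tau f(s,X^{t,x}_s)\,ds+g(X^{t,x}_\tau)\bigg].
\]
The decision to stop may depend on the whole history of the Brownian motion $W$, or
only on its increments after $t$. This gives two classes of stopping times,
$\Tc_{t,T}\supset\tilde\Tc_{t,T}$, and two value functions,
\begin{equation}\label{values}
v(t,x) \ = \ \sup_{\tau\in\Tc_{t,T}}J(t,x,\tau),\qquad\qquad
\tilde v(t,x) \ = \ \sup_{\rho\in\tilde\Tc_{t,T}}J(t,x,\rho).
\end{equation}
The main theorem of Cosso and Perelli \cite[Theorem 2.1]{CP} says that, for a
stopping time $\theta$ and a square-integrable $\Fc_\theta$-measurable state $\xi$,
\begin{equation}\label{key}
\tilde v(\theta,\xi) \ = \ \esssup_{\tau\in\Tc_{\theta,T}}
\E\bigg[\int_\theta^\tau f(s,X^{\theta,\xi}_s)\,ds+g(X^{\theta,\xi}_\tau)
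\,\bigg|\,\Fc_\theta\bigg],\qquad\P\text{-a.s.}
\end{equation}
They call it the key equality, and base on it the identity $v=\tilde v$ and the
dynamic programming principle. Their proof reaches the inequality $\geq$ in five
stages, with separate limits in $\tau$, $\xi$ and $\theta$. The last limit moves the
conditioning $\sigma$-algebra, and so requires backward martingale convergence and
the right-continuity of the filtration. The inequality $\leq$ takes a second,
parallel argument, which they outline. The limit in $\tau$ rests on an approximation
theorem \cite[Theorem 3.1]{CP}, proved by four steps of constructions with partitions.

We prove \eqref{key} for every $\Fc_\theta$-measurable $\xi$ (Theorem \ref{T:key}),
and we prove the approximation theorem as well (Theorem \ref{T:approx}). No result of
\cite{CP} is used. Two observations make the proofs short.

First, extend the gain process $G^{t,x}$ to $[0,T]$ by keeping it constant before
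$t$, and write the right-hand side of \eqref{key} as $\Sc_\theta(G^{\theta,\xi})$.
For a deterministic pair $(t,x)$ and an \emph{arbitrary} stopping time $\theta$, one has
\[
\Sc_\theta(G^{t,x}) \ = \ \tilde v(t,x)\qquad\text{on the event }\{\theta\leq t\}.
\]
We may therefore round $(\theta,\xi)$ in $G^{\theta,\xi}$ while leaving the operator
$\Sc_\theta$ untouched. This operator is $1$-Lipschitz, so one limit handles $\theta$
and $\xi$ together and proves both inequalities.

Second, the stopping times that can be approximated are stable under minima. It is
therefore enough to approximate stopping times with two values, and the events
involved never have to be made disjoint.

\medskip

Identities such as \eqref{key} are classical in the theory of Markov processes, where
they are obtained from the strong Markov property and excessive majorants; see
\cite{ELM,PS}. In stochastic control, one half of dynamic programming is usually
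proved by conditioning on the past path, which takes some care with regular
conditional probabilities and null sets \cite{CTT,DM}. For the other half, nearly
optimal rules are pasted together by measurable selection \cite{ET} or along a
covering \cite{BT}. These constructions are not needed below.

Our contribution is the arrangement of the argument, and the individual tools are
known. The Lipschitz bound for $\Sc_\theta$ is the usual stability estimate for Snell
envelopes. Passing from simple to general initial states by stability is done in
\cite{CP} and is familiar from Peng's approach to dynamic programming (see
\cite{BL}). Rounding time upwards plays the same role as the one-sided neighbourhoods
of \cite{BT}. In Section \ref{S:approx}, the algebra of finite unions of rectangles
comes from \cite{CP}, and restricting a stopping time to an event is a standard device
\cite[Chapter IV]{DeM}. Kchia and Protter \cite[Lemma 8]{KP} prove a related
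approximation along converging filtrations, and they too define their approximants as
minima.

\medskip

Section \ref{S:problem} sets up the problem and proves the key equality (Theorem
\ref{T:key}) and the identity $v=\tilde v$ (Corollary \ref{C:equal}). Section
\ref{S:approx}, which does not depend on Section \ref{S:problem}, proves the
approximation theorem (Theorem \ref{T:approx}).

\section{The optimal stopping problem}\label{S:problem}

\textbf{Framework and notation.} Fix $T>0$ and an $m$-dimensional Brownian motion $W$
on a complete probability space $(\Omega,\Fc,\P)$. For $0\leq t\leq s\leq T$, let
$\Fc^t_s$ be generated by $(W_r-W_t)_{r\in[t,s]}$ and the null sets. Put
$\F^t=(\Fc^t_s)_{s\in[t,T]}$, $\Fc_s=\Fc^0_s$ and $\F=\F^0$. Then
\[
\Fc_s=\Fc_t\vee\Fc^t_s,\qquad\text{and $\Fc^t_T$ is independent of $\Fc_t$.}
\]
For an $\F$-stopping time $\theta\leq T$, possibly constant, $\Tc_{\theta,T}$ is the
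set of $\F$-stopping times between $\theta$ and $T$. The set of $\F^t$-stopping times
with values in $[t,T]$ is $\tilde\Tc_{t,T}$. By the definition of $\Fc_\theta$,
\begin{equation}\label{past}
A\in\Fc_\theta,\quad A\subset\{\theta\leq t\}\qquad\Longrightarrow\qquad A\in\Fc_t.
\end{equation}
For a path $y$ on $[0,T]$ we write $\|y\|=\sup_s|y_s|$. The functions
$b,\sigma,f\colon[0,T]\times\R^d\to\R^d,\R^{d\times m},\R$ and $g\colon\R^d\to\R$ are
measurable, and we assume the following throughout.

\begin{Assumption}
There are constants $K,q\geq0$ such that, for all $t\in[0,T]$ and $x,y\in\R^d$:
\begin{enumerate}[1)]
\item $|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\leq K|x-y|$ and
      $|b(t,0)|+|\sigma(t,0)|\leq K$;
\item $f(t,\cdot)$ and $g$ are continuous;
\item $|f(t,x)|+|g(x)|\leq K(1+|x|^q)$.
\end{enumerate}
\end{Assumption}

\noindent These are the hypotheses of \cite{CP}, except that the continuity of
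$f(t,\cdot)$ need not be uniform in $t$.

\medskip

\noindent\textbf{State process.} About equation \eqref{SDE} we need only the textbook
facts that serve to formulate the problem; see \cite[Chapter 9]{Baldi}, and Theorem
9.9 there for the continuous version.

\begin{Proposition}\label{P:SDE}
Equation \eqref{SDE} has a unique solution $X^{t,x}$, and it is $\F^t$-adapted. Set
$X^{t,x}_s=x$ for $s<t$. The solutions can be chosen so that
$(t,x,s)\mapsto X^{t,x}_s(\omega)$ is continuous for every $\omega$. For each $p\geq2$
there is a constant $C_p$ with $\E\|X^{t,x}\|^p\leq C_p(1+|x|^p)$ for all $(t,x)$.
\end{Proposition}

\noindent As in \cite{CP}, the process $X^{\theta,\xi}$ is defined by substituting
$(\theta(\omega),\xi(\omega))$ for $(t,x)$ in this version.

\medskip

\noindent\textbf{Gain process and value function.} Define the gain on the whole of
$[0,T]$ by
\[
G^{t,x}_s \ := \ \int_t^{s\vee t}f(r,X^{t,x}_r)\,dr+g(X^{t,x}_s),
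\]
and define $G^{\theta,\xi}$ by the same substitution. Thus
$J(t,x,\tau)=\E[G^{t,x}_\tau]$, and $v,\tilde v$ are given by \eqref{values}.

\begin{Proposition}\label{P:gain}
The processes $G^{t,x}$ have continuous paths and the following properties:
\begin{enumerate}
\item[\upshape(G1)] $G^{t,x}$ is $\Fc^t_T$-measurable, and
      $G^{t,x}_s=G^{t,x}_{s\vee t}$ for all $s$;
\item[\upshape(G2)] $M_R:=\sup\{\E\|G^{t,x}\|^2 : t\in[0,T],\,|x|\leq R\}$ is finite
      for every $R$;
\item[\upshape(G3)] if $(t_n,x_n)\to(t,x)$, then $\|G^{t_n,x_n}-G^{t,x}\|\to0$ for
      every $\omega$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Path continuity and (G1) are immediate, and (G2) follows from the bound
$\|G^{t,x}\|\leq K(1+T)(1+\|X^{t,x}\|^q)$. For (G3), fix $\omega$. The paths
$X^{t_n,x_n}$ converge uniformly to $X^{t,x}$. They therefore stay in a compact set,
on which $f$ is bounded and $g$ is uniformly continuous. Now
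$\|G^{t_n,x_n}-G^{t,x}\|$ is at most
\[
\int_0^T\big|\one_{\{r>t_n\}}f(r,X^{t_n,x_n}_r)-\one_{\{r>t\}}f(r,X^{t,x}_r)\big|\,dr
\ + \ \big\|g(X^{t_n,x_n})-g(X^{t,x})\big\|,
\]
and both terms tend to $0$, the first by dominated convergence.
\end{proof}

\begin{Remark}\label{R:integrability}
When $q>2$, the variable $Z=G^{\theta,\xi}_\tau$ may fail to be integrable, even for
$\xi\in L^2$. The proof below shows that it is integrable on each event
$\{|\xi|\leq R\}\in\Fc_\theta$. On that event, $\E[Z|\Fc_\theta]$ means
$\E[Z\one_{\{|\xi|\leq R\}}|\Fc_\theta]$. This agrees with the ordinary conditional
expectation whenever the latter exists.
\end{Remark}

\begin{Theorem}\label{T:key}
The function $\tilde v$ is continuous. For every $\theta\in\Tc_{0,T}$ and every
$\Fc_\theta$-measurable $\xi\colon\Omega\to\R^d$,
\[
\tilde v(\theta,\xi) \ = \ \esssup_{\tau\in\Tc_{\theta,T}}
\E\bigg[\int_\theta^\tau f(s,X^{\theta,\xi}_s)\,ds+g(X^{\theta,\xi}_\tau)
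\,\bigg|\,\Fc_\theta\bigg],\qquad\P\text{-a.s.}
\]
\end{Theorem}

\begin{proof}
For a continuous process $Y$ with $\E\|Y\|<\infty$, put
$\Sc_\theta(Y):=\esssup_{\tau\in\Tc_{\theta,T}}\E[Y_\tau|\Fc_\theta]$. Since
$|Y_\tau-Y'_\tau|\leq\|Y-Y'\|$ for every $\tau$,
\begin{equation}\label{Lip}
|\Sc_\theta(Y)-\Sc_\theta(Y')| \ \leq \ \E\big[\|Y-Y'\|\,\big|\,\Fc_\theta\big].
\end{equation}

\noindent\textsc{Step} 1. \emph{For every $\theta\in\Tc_{0,T}$ and every deterministic
$(t,x)$,}
\begin{equation}\label{det}
\Sc_\theta(G^{t,x}) \ = \ \tilde v(t,x)\qquad\text{a.s. on }\{\theta\leq t\}.
\end{equation}
Write $G=G^{t,x}$ and let $A\in\Fc_t$. If $\rho\in\tilde\Tc_{t,T}$, then $G_\rho$ is
$\Fc^t_T$-measurable, hence independent of $A$, and
\begin{equation}\label{indep}
\E[G_\rho\one_A] \ = \ J(t,x,\rho)\,\P(A).
\end{equation}
Next let $\tau=\sum_i\rho_i\one_{B_i}$, where $\rho_i\in\tilde\Tc_{t,T}$ and
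$(B_i)\subset\Fc_t$ is a finite partition of $\Omega$. Applying \eqref{indep} to
$\rho_i$ and $A\cap B_i$ and summing, we get
\begin{equation}\label{upper}
\E[G_\tau\one_A] \ \leq \ \tilde v(t,x)\,\P(A).
\end{equation}
By Theorem \ref{T:approx}, with $\Gc=\Fc_t$ and $\Hc_s=\Fc^t_s$, every element of
$\Tc_{t,T}$ is an a.s.\ limit of such stopping times. Dominated convergence extends
\eqref{upper} to $\Tc_{t,T}$, and the identity $G_\tau=G_{\tau\vee t}$ extends it to
$\Tc_{0,T}$.

By \eqref{past}, we may take for $A$ any $\Fc_\theta$-measurable subset of
$\{\theta\leq t\}$, and $\rho=\rho\vee\theta$ on such a set. So \eqref{upper} and
\eqref{indep} say that, a.s.\ on $\{\theta\leq t\}$,
\[
\E[G_\tau|\Fc_\theta]\leq\tilde v(t,x)\quad(\tau\in\Tc_{\theta,T}),\qquad\quad
\E[G_{\rho\vee\theta}|\Fc_\theta]=J(t,x,\rho)\quad(\rho\in\tilde\Tc_{t,T}).
\]
Since $\rho\vee\theta\in\Tc_{\theta,T}$, letting $\rho$ run through a maximizing
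sequence gives \eqref{det}.

\medskip

\noindent\textsc{Step} 2. \emph{Continuity of $\tilde v$.} With $\theta\equiv0$,
formulae \eqref{det} and \eqref{Lip} give
\[
|\tilde v(t_n,x_n)-\tilde v(t,x)| \ \leq \ \E\|G^{t_n,x_n}-G^{t,x}\|.
\]
If $(t_n,x_n)\to(t,x)$, the variables under the expectation tend to $0$ by (G3) and
are bounded in $L^2$ by (G2). Hence they tend to $0$ in $L^1$.

\medskip

\noindent\textsc{Step} 3. \emph{Random initial conditions.} Replacing $\xi$ by
$\xi\one_{\{|\xi|\leq R\}}$ changes neither side of the equality on
$\{|\xi|\leq R\}\in\Fc_\theta$, so we may assume $|\xi|\leq R$. Let
$\theta_n=T\wedge(\lceil n\theta\rceil/n)$, and obtain $\xi_n$ by rounding each
coordinate of $\xi$ towards zero to a multiple of $1/n$. Then
$(\theta_n,\xi_n)\to(\theta,\xi)$ pointwise. For fixed $n$, the pair
$(\theta_n,\xi_n)$ takes finitely many values $(t_i,x_i)$, with $|x_i|\leq R$, on
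events $A_i\in\Fc_\theta$ that satisfy $A_i\subset\{\theta\leq t_i\}$.

By \eqref{past} and (G1), $A_i$ is independent of $G^{t_i,x_i}$, so
\[
\E\|G^{\theta_n,\xi_n}\|^2 \ = \ \sum_i\P(A_i)\,\E\|G^{t_i,x_i}\|^2 \ \leq \ M_R.
\]
By (G3) and Fatou's lemma, $\E\|G^{\theta,\xi}\|^2\leq M_R$ as well. As in
\textsc{Step} 2, it follows that $\|G^{\theta,\xi}-G^{\theta_n,\xi_n}\|\to0$ in $L^1$.
Using \eqref{det} and then \eqref{Lip} on each $A_i$, we find
\begin{align*}
\E\big|\Sc_\theta(G^{\theta,\xi})-\tilde v(\theta_n,\xi_n)\big|
\ &= \ \sum_i\E\Big[\one_{A_i}
       \big|\Sc_\theta(G^{\theta,\xi})-\Sc_\theta(G^{t_i,x_i})\big|\Big]\\
&\leq \ \sum_i\E\Big[\one_{A_i}\|G^{\theta,\xi}-G^{t_i,x_i}\|\Big]
\ = \ \E\|G^{\theta,\xi}-G^{\theta_n,\xi_n}\| \ \longrightarrow \ 0.
\end{align*}
By \textsc{Step} 2, $\tilde v(\theta_n,\xi_n)\to\tilde v(\theta,\xi)$ pointwise.
Therefore $\tilde v(\theta,\xi)=\Sc_\theta(G^{\theta,\xi})$ a.s.
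\end{proof}

\begin{Corollary}\label{C:equal}
We have $v=\tilde v$. In particular, $v$ is continuous and may replace $\tilde v$ in
Theorem \ref{T:key}.
\end{Corollary}

\begin{proof}
Inequality \eqref{upper} with $A=\Omega$ gives $v\leq\tilde v$, and $\tilde v$ is a
supremum over a smaller set.
\end{proof}

\begin{Remark}
The diffusion enters the proof of Theorem \ref{T:key} only through Proposition
\ref{P:gain}; even the flow property is not used. The equality
$\tilde v(\theta,\xi)=\Sc_\theta(G^{\theta,\xi})$ thus holds for any family of
continuous processes satisfying \textup{(G1)--(G3)}, for instance for the
path-dependent gain $G^{t,x}_s=\max_{r\leq s}g(X^{t,x}_r)-(s-t)^+$.
\end{Remark}

\section{Approximation of stopping times}\label{S:approx}

In this section $(\Omega,\Fc,\P)$ is any probability space, $\Gc\subset\Fc$ is a
$\sigma$-algebra, $(\Hc_s)_{s\in[t,T]}$ is a filtration, and $\Fc_s:=\Gc\vee\Hc_s$.
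Stopping times take values in $[t,T]$. We call \emph{mixture} a random time
\[
\sum_{i=1}^N\rho_i\one_{B_i},
\]
where the $\rho_i$ are $(\Hc_s)$-stopping times and $B_1,\dots,B_N\in\Gc$ partition
$\Omega$. A mixture is an $(\Fc_s)$-stopping time, because it is at most $s$ exactly
on $\bigcup_i(B_i\cap\{\rho_i\leq s\})$. The next statement is
\cite[Theorem 3.1]{CP}, without the assumption that $\Gc$ and $\Hc_T$ are independent.

\begin{Theorem}\label{T:approx}
Every $(\Fc_s)$-stopping time $\tau$ is the a.s.\ limit of a sequence of mixtures.
\end{Theorem}

\begin{proof}
Let $\Mc$ be the set of $[t,T]$-valued random variables that are $L^1$-limits of
mixtures. By bounded convergence, $\Mc$ is closed under pointwise limits of sequences.
The minimum of two mixtures is a mixture, since
\[
\Big(\sum_i\rho_i\one_{B_i}\Big)\wedge\Big(\sum_j\rho'_j\one_{B'_j}\Big)
\ = \ \sum_{i,j}(\rho_i\wedge\rho'_j)\one_{B_i\cap B'_j}.
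\]
Hence $\Mc$ is closed under finite minima, and so under countable infima.

Fix $r\in[t,T]$ and write $r_A:=r\one_A+T\one_{A^c}$. If $B\in\Gc$ and $C\in\Hc_r$,
then $r_{B\cap C}=r_C\one_B+T\one_{B^c}$ is a mixture. As
$r_{A\cup A'}=r_A\wedge r_{A'}$, the class $\{A : r_A\in\Mc\}$ contains all finite
unions of such sets $B\cap C$, and these form an algebra generating $\Fc_r$. The class
is also closed under monotone limits, so it contains $\Fc_r$ by the monotone class
theorem \cite[Section 6, Theorem B]{Halmos}.

Finally, let $D$ be a countable dense subset of $[t,T]$. Then
\[
\tau \ = \ \inf_{r\in D}\,r_{\{\tau\leq r\}} \ \in \ \Mc.
\]
So $\tau$ is an $L^1$-limit of mixtures, and a subsequence converges almost surely.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Baldi} P.~Baldi. \emph{Stochastic Calculus: An Introduction Through Theory
and Exercises}. Springer, 2017.

\bibitem{BT} B.~Bouchard and N.~Touzi. Weak dynamic programming principle for
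viscosity solutions. \emph{SIAM J. Control Optim.}, 49(3):948--962, 2011.

\bibitem{BL} R.~Buckdahn and J.~Li. Stochastic differential games and viscosity
solutions of Hamilton--Jacobi--Bellman--Isaacs equations. \emph{SIAM J. Control
Optim.}, 47(1):444--475, 2008.

\bibitem{CTT} J.~Claisse, D.~Talay, and X.~Tan. A pseudo-Markov property for
controlled diffusion processes. \emph{SIAM J. Control Optim.}, 54(2):1017--1029, 2016.

\bibitem{CP} A.~Cosso and L.~Perelli. On the optimal stopping problem for diffusions
and an approximation result for stopping times. arXiv:2503.02514, 2025.

\bibitem{DM} T.~De~Angelis and A.~Milazzo. Dynamic programming principle for classical
and singular stochastic control with discretionary stopping. \emph{Appl. Math.
Optim.}, 88:7, 2023.

\bibitem{DeM} C.~Dellacherie and P.-A.~Meyer. \emph{Probabilit\'es et potentiel,
Chapitres I \`a IV}. Hermann, 1975.

\bibitem{ELM} N.~El~Karoui, J.-P.~Lepeltier, and A.~Millet. A probabilistic approach
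to the r\'eduite in optimal stopping. \emph{Probab. Math. Statist.}, 13(1):97--121, 1992.

\bibitem{ET} N.~El~Karoui and X.~Tan. Capacities, measurable selection and dynamic
programming. Part II: Application in stochastic control problems. arXiv:1310.3364, 2013.

\bibitem{Halmos} P.~R.~Halmos. \emph{Measure Theory}. Van Nostrand, 1950.

\bibitem{KP} Y.~Kchia and P.~Protter. On progressive filtration expansion with a
process. arXiv:1105.1662, 2011.

\bibitem{PS} G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary
Problems}. Birkh\"auser, 2006.

\end{thebibliography}

\end{document}
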